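\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}

\title[A Lower Bound for D\"umbgen's Algorithm]{A Lower Bound for D\"umbgen's
Algorithm with Inexact Global Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
D\"umbgen's algorithm estimates a log-convex tail inflation factor by inserting one
breakpoint at a time, re-optimizing, and discarding unused breakpoints. The new
breakpoint maximizes a directional derivative to within a tolerance $\delta$, and the
algorithm stops when the derivative found is at most $\epsilon$. Sommer-Simpson's
convergence proof bounds the number of steps by $O(\epsilon^{-2})$. We show that the
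worst case is $(\delta/\epsilon^2)^{1+o(1)}$ steps when $\delta\le1$ and
$\delta/\epsilon\to\infty$. This holds for every continuous, positive reference density
with an exponential tail, with exact re-optimization and the start at zero. The worst
case is taken over samples in a fixed interval reaching past the reference mean, and
over the choices that the tolerance permits. Thus the exponent $2$ cannot be lowered for
any fixed $\delta>0$. If no breakpoint is discarded,
$O(\sqrt{\epsilon+\delta}/\epsilon)$ steps suffice. The lower bound does not cover
$\delta=0$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let $f$ be a density on $\R_{\geq0}$ and let $M$ be the corresponding distribution. In
the tail inflation model, observations $x_1,\dots,x_n$ have density $e^\theta f$ for an
unknown convex, non-decreasing function $\theta$. The maximum likelihood estimate
$\hat\theta$ is piecewise linear, and D\"umbgen's algorithm \cite{DMS} approaches it by
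alternating two searches. The \emph{global search} picks a new breakpoint at which the
directional derivative of the log-likelihood $L$ is within $\delta$ of its supremum. If
this derivative is at most $\epsilon$, the algorithm stops. Otherwise the \emph{local
search} maximizes $L$ over the enlarged set of breakpoints, and those which it leaves
unused are discarded.

Sommer-Simpson \cite{SS} proved that the algorithm converges. The proof shows that each
step gains at least a constant multiple of $\epsilon^2$, so that there are
$O(\epsilon^{-2})$ steps. The final theorem of \cite{SS} is written for exact searches,
but this count holds for every value of the tolerance $\delta$, which is called
$\delta_0$ in the statement of the algorithm there. One might expect the count to be
very wasteful, because the breakpoints lie on a line and all coefficients are
re-optimized at each step. Our aim is to show that it is not, and to find how it depends
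on $\delta$. We work under the same hypotheses as \cite{SS}.

\begin{assumption}\label{a1}
The density $f$ is continuous and positive on $(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a2}
For some $\beta\in(0,\infty)$, the integral $\int e^{ux}M(dx)$ is finite exactly when
$u<\beta$.
\end{assumption}

The remaining conditions imposed in \cite{SS} follow from these two. We fix a number
$X>\int x\,dM$ and consider samples in $[0,X]$, with ties allowed. For smaller $X$ one
always has $\hat\theta=0$. An \emph{$(\epsilon,\delta)$-run} is a sequence of steps that
the algorithm may take from $\theta_0=0$ when its local searches are exact; see
Definition~\ref{def:run}.

\begin{theorem}\label{thm:lower}
For every $\kappa\in(0,1)$ there is a constant $\Lambda$, depending only on $\kappa$,
with the following property. Let $f$ satisfy Assumptions \ref{a1} and \ref{a2}, let
$X>\int x\,dM$, and let $\epsilon$ be small enough in terms of $f$, $X$ and $\kappa$. If
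\[
\Lambda\epsilon\le\delta\le1\qquad\text{and}\qquad
n\ge\delta^{-1/2}\log^{40}(1/\epsilon),
\]
then some sample $x_1,\dots,x_n\in(0,X]$ admits an $(\epsilon,\delta)$-run with at least
$(\delta/\epsilon^2)^{1-\kappa}$ steps. Along this run, with $c=c(f,X)>0$,
\[
L(\hat\theta)-L(\theta_k)\ge c\,\delta\,(\delta/\epsilon^2)^{-\kappa}
\qquad\text{for all }k\le\tfrac12(\delta/\epsilon^2)^{1-\kappa}.
\]
\end{theorem}

The next result shows that the exponents are the right ones, and that the slowness is
caused by discarding breakpoints. Part (a) is the usual conditional gradient argument
applied to the estimates of \cite{SS}.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a1} and \ref{a2} there is a constant $C_{f,X}$ such that the
following hold for all samples in $[0,X]$, all $\epsilon\in(0,1]$ and all
$\delta\in[0,1]$.
\begin{itemize}
\item[(a)] An $(\epsilon,\delta)$-run has at most $C_{f,X}(\epsilon+\delta)/\epsilon^2$
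steps.
\item[(b)] If each local search instead ranges over all points inserted so far, there
are at most $C_{f,X}\sqrt{\epsilon+\delta}/\epsilon$ steps.
\end{itemize}
\end{theorem}

For any fixed $\delta\in(0,1]$, the longest run therefore has $\epsilon^{-2+o(1)}$
steps, and samples of size polylogarithmic in $1/\epsilon$ already achieve this. For
$\delta=\epsilon^a$ with $0<a<1$, it has $\epsilon^{-(2-a)+o(1)}$ steps. At the other
end of the range we obtain a statement about searches that are accurate up to a constant
factor. For such searches the standard rate of convergence is $O(1/k)$.

\begin{corollary}\label{cor:weak}
For every $\kappa>0$ there is $c_\kappa\in(0,1)$ such that, for $f$ and $X$ as in
Theorem~\ref{thm:lower} and all large $k$, the following holds. Some sample in $(0,X]$
admits $k$ steps from $\theta_0=0$, each using at least $c_\kappa$ times the largest
directional derivative, after which $L(\hat\theta)-L(\theta_k)\ge k^{-1-\kappa}$.
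\end{corollary}

In these lower bounds the sample depends on the accuracy, and we choose the inserted
points within the tolerance. They say nothing about $\delta=0$. In that case
Theorem~\ref{thm:upper} gives $O(1/\epsilon)$ steps, and we do not determine the best
exponent.

D\"umbgen, M\"osching and Str\"ahl \cite{DMS} later simplified the convergence proof of
\cite{SS}. The algorithm is related to support reduction \cite{GJW}, to the fully
corrective Frank--Wolfe method \cite{Jaggi}, and by duality to exchange methods
\cite{ET}. For methods of this kind the rate $O(1/k)$ is known to survive suitably
controlled inexact searches \cite{Jaggi,OC,HW}. Asymptotic linear convergence is known
under non-degeneracy conditions, with constants that depend on the instance
\cite{FGW,PW,BCFW,HW}.

The classical $\Omega(1/k)$ lower bound \cite{Jaggi} uses many orthogonal atoms, so that
no sparse iterate is accurate. That argument is unavailable here, since $\hat\theta$ can
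be approximated uniformly to within $O(k^{-2})$ using $k$ breakpoints. For very compact
dictionaries, the orthogonal greedy algorithm, which discards nothing, is known to beat
the rate $1/k$ \cite{SX}. Exponential lower bounds for Wolfe's method and for the
Lawson--Hanson algorithm \cite{DHR,DM} are obtained by designing the atoms, and they
count steps in terms of the dimension. We share with them, and with Klee and Minty
\cite{KM}, the idea of making a method solve the same subproblem repeatedly. In our
setting the atoms and the reference density are prescribed, and the recursion must be
efficient enough to match an upper bound in $\epsilon$.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:overview} outlines the
argument. The sample is constructed in Section~\ref{sec:sample}. Sections
\ref{sec:apriori} and \ref{sec:cluster} analyze its locally optimal functions, and
Section~\ref{sec:proof} assembles the long run. Section~\ref{sec:conclusion} contains
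closing remarks. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app}, using only
Section~\ref{sec:alg}.

\section{The Algorithm and Results from \cite{DMS} and \cite{SS}}\label{sec:alg}

Let $\hat P$ be the empirical distribution of $x_1\le\dots\le x_n\le X$. The objective
is
\[
L(\theta)=\int\theta\,d\hat P-\int e^\theta dM+1.
\]
Put $V_\tau(x)=(x-\tau)^+$ and, for a measure $P$, put $H_P(\tau)=\int V_\tau\,dP$. We
write $P_\theta$ for the measure $e^\theta dM$ and $H_\theta$ for $H_{P_\theta}$. The
derivative of $L$ at $\theta$ in the direction $V_\tau$ is
\[
h_\theta(\tau)=H_{\hat P}(\tau)-H_\theta(\tau).
\]
We call a convex, non-decreasing $\theta$ \emph{normalized} if $P_\theta$ is a
probability measure. In that case $h_\theta<0$ on $[x_n,\infty)$, and $h_\theta$ is
non-increasing on $[0,x_1]$. Also $H_\theta\ge H_M$, because $e^\theta$ and $V_\tau$ are
both non-decreasing.

For a finite set $S\subset[0,X]$, let $\theta_S$ be the unique maximizer of $L$ among
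the functions $a+\sum_{\tau\in S}a_\tau V_\tau$ with $a\in\R$ and $a_\tau\ge0$. Its set
of breakpoints is $D(\theta_S)=\{\tau:a_\tau>0\}$. The first-order conditions say that
$\theta_S$ is normalized and that
\begin{equation}\label{kkt}
h_{\theta_S}\le0\ \text{ on }S,\qquad h_{\theta_S}=0\ \text{ on }D(\theta_S).
\end{equation}
The functions $\theta_S$ are called \emph{locally optimal}. Note that
$\theta_\emptyset=0$, so $L(\theta_S)\ge0$.

\begin{definition}\label{def:run}
Let $\theta$ be locally optimal. To \emph{insert} $\tau$ is to replace $\theta$ by
$\theta_{D(\theta)\cup\{\tau\}}$. This step is \emph{legal} if
\[
h_\theta(\tau)>\epsilon\qquad\text{and}\qquad h_\theta(\tau)\ge\sup h_\theta-\delta.
\]
An \emph{$(\epsilon,\delta)$-run} is a sequence $\theta_0=0,\theta_1,\theta_2,\dots$
produced by legal steps.
\end{definition}

This is Algorithm 1 of \cite{SS} with $\delta_0=\delta$ and $\delta_1=0$. The two
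estimates below are Lemma 4.2 and Theorem 6.1 of that paper. We give the short proof in
order to record that the constant is uniform in the sample.

\begin{lemma}[Sommer-Simpson]\label{lem:SS}
There is $\gamma=\gamma(f,X)$ such that every locally optimal $\theta$ satisfies
$e^\theta\le\gamma$ on $[0,X+2]$ and
\[
L(\hat\theta)-L(\theta)\le\beta\sup h_\theta.
\]
Inserting a point $\tau$ with $h_\theta(\tau)>0$ increases $L$ by at least
$h_\theta(\tau)^2/(2\gamma)$.
\begin{proof}
Let $\vartheta$ be convex and non-decreasing, with constant slope $m$ on $[X,\infty)$,
and suppose that $L(\vartheta)\ge0$. Then
\[
M([X,\infty))\le\int_X^\infty e^{m(x-X)}M(dx)\le(\vartheta(X)+1)e^{-\vartheta(X)}\le1.
\]
This bounds $\vartheta(X)$ from above and keeps $m$ below $\beta$ by a fixed margin.
Hence, for a suitable $\gamma$, we have $e^\vartheta\le\gamma$ on $[0,X+2]$ and
$\int x^2e^\vartheta dM\le\gamma$. The concave function $u\mapsto L(\theta+uV_\tau)$
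thus has second derivative at least $-\gamma$ between $0$ and its maximizer, which gives
the gain. Finally write $\hat\theta=\hat a+\sum\hat a_\tau V_\tau$, where
$\hat a_\tau\ge0$ and $\sum\hat a_\tau<\beta$. By concavity and \eqref{kkt},
$L(\hat\theta)-L(\theta)\le\sum\hat a_\tau h_\theta(\tau)$. This is at most
$\beta\sup h_\theta$, the supremum being non-negative because $h_\theta$ vanishes at
infinity.
\end{proof}
\end{lemma}

In particular, every run is finite.

\section{Proof of the Lower Bound: Overview}\label{sec:overview}

This section is only a guide to the proof. We arrange $J$ narrow clusters of possible
breakpoints, separated by breakpoints that are never discarded. Cluster $j$ has an
amplitude $\sigma_j=\sigma_1K^{1-j}$, where $K$ is a large constant. Let $z_j$ be the
deviation of $H_\theta'$ from a reference value at cluster $j$, in units of $\sigma_j$.
Each point of the cluster corresponds to an affine function $\varphi_k$, and the local
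search roughly chooses $z_j$ to minimize
\[
\tfrac b2z^2-\tfrac K2z_{j-1}z+\max_k\varphi_k(z),\qquad 6\le b\le8,
\]
where the maximum is over the points currently available. So each cluster runs a
cutting-plane method \cite{Kelley} in one variable, and forgets its inactive cuts.

When $z_{j-1}\approx0$, we insert increasing and decreasing lines in turn. The minimizer
stays at the intersection of the last two lines and alternates between $1$ and $0$. Each
insertion raises the model by only a bounded amount. When $z_{j-1}\approx1$, the
minimizer moves out to a distance of order $K$. There a single steep line dominates all
the others, even if they have climbed by an amount of order $K^2$, and they are all
discarded.

One oscillation of $z_{j-1}$ therefore allows of order $K^2$ oscillations of $z_j$,
while the amplitude falls only by the factor $K$. This is the source of the exponent
$2$. The masses and widths of the clusters are tuned so that the planned insertions have
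derivatives between $\epsilon$ and $\delta$. Larger derivatives can appear in later
clusters, and we remove them by extra steps that do not disturb the count.

\section{Construction of the Sample}\label{sec:sample}

We use an absolute constant $A\ge2$, fixed in Section~\ref{sec:cluster}, and an integer
$K$ that is large in terms of $A$ and $\kappa$. We put $\Lambda=K^3$ and assume the
hypotheses of Theorem~\ref{thm:lower}.

The letter $C$ denotes absolute constants; \emph{they do not depend on $A$ or $K$}. The
symbols $o(\cdot)$ and $O(\cdot)$ refer to $\epsilon\to0$ with $f$, $X$, $A$ and $K$
fixed. They are uniform in $\delta$, $n$, all indices, and the function $\theta$ under
discussion. All statements are for sufficiently small $\epsilon$.

\subsection{A family of lines}
Let $B=2\lfloor K^2/(800(A+1))\rfloor$. Put $m_0=K/4$ and $m_k=(-1)^k(A+k/B)$ for
$1\le k\le B$. Let $\xi_k=1$ for odd $k$ and $\xi_k=0$ for even $k$. Define
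\[
\varphi_0(z)=m_0z-K^2,\qquad
\varphi_k(z)=\varphi_{k-1}(z)+(m_k-m_{k-1})(z-\xi_k)\quad(1\le k\le B).
\]
Thus $\varphi_k$ has slope $m_k$ and crosses $\varphi_{k-1}$ at $\xi_k$.

\begin{lemma}\label{lem:lines}
The lines have the following properties.
\begin{itemize}
\item[(a)] $|m_k|\le K$ and $-K^2\le\varphi_k(0)\le0$. Any two slopes differ by at least
$1/B$.
\item[(b)] Of two consecutive lines, the decreasing one is higher by at least $4$ when
$z\le-2$, and the increasing one is higher by at least $4$ when $z\ge2$.
\item[(c)] $\varphi_{k+1}(\xi_k)\ge\varphi_k(\xi_k)+4$ for $1\le k<B$.
\item[(d)] $\varphi_0(z)\ge\varphi_k(z)+4$ for $k\ge1$ and $z\ge K/40$.
\end{itemize}
\begin{proof}
The difference $m_k-m_{k-1}$ has sign $(-1)^k$ and modulus at least $4$, which gives (b)
and (c). The increment $\varphi_k(0)-\varphi_{k-1}(0)$ is zero for even $k$ and equals
$m_{k-1}-m_k$ for odd $k$. Hence
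\[
0\le\varphi_k(0)-\varphi_0(0)\le K/4+(A+1)B\le K/4+K^2/400.
\]
This gives (a). In (d), the difference is at least $(K/4-A-1)K/40-K/4-K^2/400$, which
exceeds $4$ for large $K$.
\end{proof}
\end{lemma}

\subsection{Scales}
Choose $x_\circ>0$ so small that the conditional mean of $M$ on $(x_\circ,\infty)$ is
less than $X$. Put
\[
\lambda=\log(1/\epsilon),\qquad \ell=\lambda^{-2},\qquad \rho=\lambda^{-20},\qquad
\nu=f(x_\circ)\ell^2.
\]
Let $\eta_1=\min\{\delta/(K^3\nu),\rho^3\}$, so that $\nu\eta_1\ge\epsilon$ and
$\eta_1\ge\delta\rho^3$. For $j\ge1$ define
\[
\sigma_j=K^{1-j}\sqrt{\rho\eta_1},\qquad \eta_j=\min\{\eta_1,\rho\sigma_j\},\qquad
r_j=\eta_j/\sigma_j,\qquad w_j=\sigma_j/r_j.
\]
This is consistent for $j=1$ because $\eta_1\le\rho^3$. The four numbers will be the
amplitude, the derivative scale, the width scale and the mass of cluster $j$. Directly
from the definitions,
\begin{equation}\label{scales}
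\sigma_1\le\rho^2,\qquad r_1\le r_j\le\rho,\qquad w_1=\rho,\qquad
K\le w_j/w_{j+1}\le K^2.
\end{equation}
Let $J$ be the largest index with $\nu\eta_J\ge\epsilon$. Then
$\nu\rho\sigma_{J+1}<\epsilon\le\nu\rho\sigma_J$, and so
\begin{equation}\label{J}
J\le\lambda,\qquad
K^{2J}\ge\nu^2\rho^3\eta_1/\epsilon^2\ge\lambda^{-130}\,\delta/\epsilon^2.
\end{equation}
Finally let $d=\sqrt{K^3\eta_1}$. Since $d\ge\delta^{1/2}\lambda^{-30}$ and
$r_1=\sqrt{\eta_1/\rho}$,
\begin{equation}\label{d}
\nu d^2\le\delta,\qquad d=o(r_1),\qquad \lambda^6\sigma_1=o(d),\qquad 1/(n\ell)=o(d).
\end{equation}

\subsection{Sites and observations}
From now on we identify a point $x$ with the coordinate $s$ given by
$x=x(s)=x_\circ+\ell s$. Primes denote derivatives in $s$. The interval
$-1\le s\le2J+1$ shrinks to the point $x_\circ$ as $\epsilon\to0$.

The \emph{anchors} are the points $s=0,2,\dots,2J$. For $1\le j\le J$ let $c_j=2j-1$.
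\emph{Cluster $j$} consists of the points
\[
t_{j,k}=c_j-r_jm_k\qquad(0\le k\le B).
\]
Anchors and cluster points are called \emph{sites}, and $T$ is the set of all sites.
Distinct sites are at least $r_1/B$ apart, which is much more than $d$. Let $U$ be the
set of points at distance at least $d$ from $T$. Define $y=0$ at the anchors and
$y(t_{j,k})=\eta_j\varphi_k(0)$, so that $-K^2\eta_j\le y\le0$ on cluster $j$.

Let $\mu^*$ be the measure with mass $\rho$ at each anchor and mass $w_j$ at each $c_j$.
Let $\theta^*$ be the normalized function of the form $a+\int(s-t)^+\mu^*(dt)$, and
write $P^*=P_{\theta^*}$ and $H^*=H_{\theta^*}$. The largest slope of $\theta^*$ in the
variable $x$ is at most $(J+3)\rho/\ell=o(1)$. Hence $|\theta^*(x)|\le o(1)(1+x)$, and
by dominated convergence
\begin{equation}\label{Pstar}
\int(1+x)\,|e^{\theta^*}-1|\,dM=o(1).
\end{equation}

For each site $t$, let $n_t=\lfloor nP^*((x(t),\infty))\rfloor$ and
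\[
Y_t(x)=H^*(x(t))+\nu y(t)-\frac{n_t}{n}\,(x-x(t)).
\]
This is nearly the tangent to $H^*$ at $x(t)$, lowered by $\nu|y(t)|$. For a normalized
$\theta$ we define the following functions of $s$, suppressing $\theta$ in the notation:
\[
g=(H_\theta-H^*)/\nu,\qquad \psi_t=(Y_t-H_\theta)/\nu,\qquad \psi=h_\theta/\nu.
\]
Each $\psi_t$ is concave. If $\theta=o(1)$ on $[-1,2J+1]$, then Assumption~\ref{a1} and
\eqref{d} give
\begin{equation}\label{psit}
\begin{gathered}
\psi_t(t)=y(t)-g(t),\qquad \psi_t'(t)=-g'(t)+o(d),\\
\psi_t''=-e^\theta f/f(x_\circ)=-1+o(1)\quad\text{on }[t-1,t+1].
\end{gathered}
\end{equation}
If moreover $g'(t)=o(d)$, then Taylor's formula and concavity give
\begin{equation}\label{parabola}
\begin{aligned}
-d^2\le\psi_t(s)-\psi_t(t)&\le o(d^2)&&\text{if }|s-t|\le d,\\
\psi_t(s)-\psi_t(t)&\le-\tfrac14\min\{|s-t|,1\}^2&&\text{if }|s-t|\ge d.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:data}
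There is a sample $x_1,\dots,x_n\in(0,X]$ such that $H_{\hat P}\le H^*$ on $T\cup U$ and
such that, for every normalized $\theta$:
\begin{itemize}
\item[(a)] $\psi=\psi_t$ on $[t-d,t+d]$ for each site $t$;
\item[(b)] if $\psi(s)\ge0$, then $\psi(s)=\psi_t(s)$ for some site $t$.
\end{itemize}
\begin{proof}
Let $Y=\max\{0,\max_tY_t\}$. We apply \eqref{parabola} to $\theta^*$, for which $g=0$.
On $[t-d,t+d]$ we get $\psi_t\ge-2d^2$, while $\psi_{t'}<-2d^2$ for every other site
$t'$. Since $H^*$ is bounded away from zero there, $Y=Y_t$ on this interval. We also get
$Y\le H^*$ on $T\cup U$.

By convexity the pieces $Y_t$ occur in the order of their sites. So $Y=Y_0$ for $s\le0$
and $Y=\max\{0,Y_{2J}\}$ for $s\ge2J$. The slopes of $Y$ in $x$ are multiples of $1/n$
that rise from $-n_0/n$ to $0$. Therefore $Y(\tau)=\frac1n\sum(x_i-\tau)^+$ for some
$n_0$ points $x_i>x_\circ$. The largest of them is the zero of $Y_{2J}$. By
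\eqref{Pstar} it tends to the conditional mean of $M$ on $(x_\circ,\infty)$, so it is
less than $X$.

Place the other $n-n_0$ observations at $x_-$, defined as half the conditional mean of
$M$ on $[0,x_\circ]$. Then $H_{\hat P}=Y$ on $[x_-,\infty)$, which proves (a). The
sample mean tends to
\[
\int_{x_\circ}^\infty x\,dM+\frac12\int_0^{x_\circ}x\,dM<\int x\,dM.
\]
So $H_{\hat P}-H_M$ is negative at $x=0$, and it is non-increasing on $[0,x_-]$. Hence
$H_{\hat P}<H_M\le H_\theta$ on $[0,x_-]$ for every normalized $\theta$, including
$\theta^*$. As $H_\theta>0$ everywhere, the remaining claims follow.
\end{proof}
\end{lemma}

We use this sample for the rest of the proof. By \eqref{d}, inserting $s$ is legal
whenever
\begin{equation}\label{legal}
\psi(s)>\epsilon/\nu\qquad\text{and}\qquad\psi(s)\ge\sup\psi-d^2.
\end{equation}
Recall also that $\epsilon/\nu\le\eta_j\le\eta_1=d^2/K^3$ for $1\le j\le J$.

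\section{A Priori Bounds on Locally Optimal Functions}\label{sec:apriori}

We call $\theta$ \emph{admissible} if it is locally optimal and
$D(\theta)\subset T\cup U$.

\begin{lemma}\label{lem:small}
Every admissible $\theta$ satisfies $|\theta(x)|\le o(1)(1+x)$.
\begin{proof}
Write $\theta=a+\sum a_\tau V_\tau$ in the variable $x$, and let $m=\sum a_\tau$. By
\eqref{kkt}, Lemma~\ref{lem:data} and \eqref{Pstar},
\[
\int\theta\,(e^\theta-1)\,dM=\sum a_\tau(H_{\hat P}-H_M)(\tau)
\le m\sup(H^*-H_M)=m\cdot o(1).
\]
The integrand is non-negative. Since $\theta(X+1)-\theta(X)=m$, we have
$|\theta|\ge m/2$ on $[0,X]$ or on $[X+1,\infty)$. The integral is thus at least a fixed
positive multiple of $m(1-e^{-m/2})$, so $m=o(1)$. Then $e^a\le1\le e^a\int e^{mx}dM$
gives $a=o(1)$.
\end{proof}
\end{lemma}

For admissible $\theta$, let $v=\theta-\theta^*$ and let $\mu=\theta''$ be the measure
of slope changes, both in the variable $s$. Then
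\[
v''=\mu-\mu^*,\qquad g''=\omega v,\qquad\text{where }
\omega=\frac{f}{f(x_\circ)}\int_0^1e^{\theta^*+uv}\,du.
\]
By Lemma~\ref{lem:small}, $\omega=1+o(1)$ on $[-1,2J+1]$ and
$\int(1+s^2)\,\omega\,ds=O(\ell^{-3})$. We also have
\begin{equation}\label{gformula}
g(t)=\int(s-t)^+\omega v\,ds,\qquad g'(t)=-\int_t^\infty\omega v\,ds,\qquad
\int\omega v\,ds=0.
\end{equation}
At a breakpoint $H_\theta=H_{\hat P}\le H^*$, so
\begin{equation}\label{gneg}
g\le0\quad\text{on the support of }\mu.
\end{equation}

Let $I_j=[2j-2,2j]$. We call cluster $j$ \emph{supported} if $\psi(t)\le\eta_j$ at one
of its sites $t$. At such a site $g(t)=y(t)-\psi(t)\ge-2K^2\eta_j$, and
$|t-c_j|\le Kr_j$. Since $w_j\eta_j=\sigma_j^2$ and $w_jr_j=\sigma_j$, a supported
cluster satisfies
\begin{equation}\label{supported}
-w_jg(c_j)\le2K^2\sigma_j^2+K\sigma_j\sup_{I_j}|g'|.
\end{equation}
Light clusters may lose all their breakpoints during the run, so we only require the
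heavier ones to be supported.

\begin{definition}
For $1\le j\le J$, condition $(\mathrm S_j)$ holds if $\psi\le\eta_1$ at every anchor
and every cluster $i$ with $w_i\ge K^2\sigma_j$ is supported.
\end{definition}

Condition $(\mathrm S_j)$ implies $(\mathrm S_i)$ for $i<j$. The clusters that it covers
include $1,\dots,j$, because $w_j\ge\sigma_j/\rho$.

\begin{lemma}\label{lem:crude}
Let $\theta$ be admissible and satisfy $(\mathrm S_1)$. Then $|g|+|g'|=o(d)$ on
$[0,2J]$, so that \eqref{parabola} holds at every site. Moreover, every anchor lies
within $1/4$ of a breakpoint.
\begin{proof}
Let $E^2=\int\omega v^2ds$ and $G=\sup_{[0,2J]}(|g|+|g'|)$. By \eqref{gformula} and the
Cauchy--Schwarz inequality, $G=O(\lambda^3E)$. By \eqref{gformula} and \eqref{gneg},
\[
E^2=\int g\,d(\mu-\mu^*)\le-\int g\,d\mu^*.
\]
Each anchor contributes at most $\rho\eta_1=\sigma_1^2$ to the right side. Supported
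clusters are covered by \eqref{supported}, and the others have
$\sum w_i\le2K^2\sigma_1$. Hence $E^2=O(\lambda\sigma_1^2+\sigma_1G)$. It follows that
$E=O(\lambda^3\sigma_1)$ and $G=O(\lambda^6\sigma_1)=o(d)$.

Suppose that no breakpoint lies within $1/4$ of some anchor. Then $v$ is affine on both
adjacent intervals of length $1/4$, with slopes that differ by $\rho$. This forces
$E\ge\rho/C$, whereas $E=O(\lambda^3\rho^2)=o(\rho)$.
\end{proof}
\end{lemma}

We now localize this estimate. Suppose that $\theta$ is admissible, that every anchor is
a breakpoint, and that $D(\theta)\subset[0,2J]$. Put
\[
E_j=\|v\|_{L^2(I_j)},\qquad \alpha_j=g'(2j),\qquad F_j=-\alpha_jv(2j).
\]
Since $g$ vanishes at the anchors, $|g|+|g'|\le CE_j$ on $I_j$. Integrating by parts
twice and using \eqref{gneg}, we find
\[
\int_{I_j}\omega v^2\,ds=\int_{I_j}g''v\,ds\le F_{j-1}-F_j-w_jg(c_j).
\]
Let $\pi_j=K\sigma_j$ if cluster $j$ is supported and $\pi_j=w_j$ otherwise. In both
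cases $-w_jg(c_j)\le C\pi_j^2+C\pi_jE_j$, and therefore
\begin{equation}\label{cell}
\tfrac12E_j^2\le F_{j-1}-F_j+C\pi_j^2.
\end{equation}
The function $v$ is constant for $s\le0$ and affine for $s\ge2J$. So \eqref{gformula}
gives
\begin{equation}\label{ends}
\alpha_0=v(0)\int_{s\le0}\omega\,ds,\qquad F_0\le0,\qquad
F_J=\int_{2J}^\infty\omega v^2\,ds\ge0.
\end{equation}
Summing \eqref{cell}, we obtain
\begin{equation}\label{sum}
\sum_{i\ge j}E_i^2\le2F_{j-1}+C\sum_{i\ge j}\pi_i^2\qquad(1\le j\le J).
\end{equation}

\begin{definition}
A \emph{state} is a locally optimal function whose breakpoints are sites and include all
the anchors. The index $k$ is \emph{active} in cluster $j$ if $t_{j,k}$ is a breakpoint.
\end{definition}

For a state, $v$ agrees with affine functions $v_j^-$ on $[2j-2,c_j-Kr_j]$ and $v_j^+$
on $[c_j+Kr_j,2j]$. Their slopes, and their values on $I_j$, are at most $CE_j$ in
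modulus. Let $W_j$ be the $\mu$-mass of cluster $j$. When $W_j>0$, let $\bar m_j$ be the
average of the $m_k$ with weights $\mu(\{t_{j,k}\})$. From $v''=\mu-\mu^*$ we get
\begin{equation}\label{mass}
|W_j-w_j|\le CE_j,\qquad v_j^+(c_j)-v_j^-(c_j)=r_jW_j\bar m_j.
\end{equation}

The next lemma limits the effect of the later clusters on cluster $j$, whichever of
their indices are active. Its proof is an energy decay argument of Saint-Venant type
\cite{Toupin}.

\begin{lemma}\label{lem:passive}
Let $\theta$ be a state satisfying $(\mathrm S_j)$. Then:
\begin{itemize}
\item[(a)] $E_1\le CK\sigma_1$;
\item[(b)] $E_{j+1}^2\le2F_j+C\sigma_j^2$ if $j<J$;
\item[(c)] $|v(2j)+p\alpha_j|\le C\sigma_j$ for some $p\ge0$.
\end{itemize}
\begin{proof}
Write $F_i^-=\max\{-F_i,0\}$. Since $|F_i|\le CE_i^2$, inequality \eqref{cell} yields
$F_{i-1}^-\le qF_i^-+C\pi_i^2$ for an absolute constant $q\in(0,1)$. As $F_J^-=0$, each
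of $F_j^-$, $F_{j+1}^-$ and $\pi_{j+1}^2$ that is defined is at most
\[
C\sum_{i>j}q^{i-j}\pi_i^2.
\]
The supported clusters contribute at most $2\sigma_j^2$ to this sum. If cluster $i>j$ is
not supported, then by \eqref{scales}
\[
K^{-2(i-j)}w_j\le w_i<K^2\sigma_j\le K^2\rho\,w_j.
\]
Hence $q^{i-j}=o(1)$, and these clusters together contribute $o(\sigma_j^2)$. The three
quantities are therefore at most $C\sigma_j^2$.

Now (b) follows from \eqref{cell} for $I_{j+1}$. Part (a) follows from \eqref{cell} for
$I_1$, because $F_0\le0$ and $(\mathrm S_1)$ holds. For (c), take $p=-v(2j)/\alpha_j$ if
$F_j>0$. If $F_j\le0$, take $p=0$. Then $|v(2j)|\le CE_{j+1}\le C\sigma_j$ when $j<J$,
and $v(2J)=0$ by \eqref{ends} when $j=J$.
\end{proof}
\end{lemma}

\section{Each Cluster Follows the Cutting-Plane Model}\label{sec:cluster}

For a state, put $z_j=g'(c_j)/\sigma_j$ for $1\le j\le J$, and put $z_0=0$.

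\begin{lemma}\label{lem:balance}
There is an absolute constant $C_0$ with the following property. Let $\theta$ be a state
satisfying $(\mathrm S_j)$, with $|z_i|\le2$ for all $i<j$. Then:
\begin{itemize}
\item[(a)] every cluster $i$ with $w_i\ge K^2\sigma_j$ contains a breakpoint;
\item[(b)] $|\bar m_j+bz_j-\frac K2z_{j-1}|\le C_0$ for some $b\in[6,8]$;
\item[(c)] if $k'$ is active in cluster $j$, then for every $k$
\[
\psi(t_{j,k})=\eta_j\bigl(\varphi_k(z_j)-\varphi_{k'}(z_j)+o(1)\bigr)\le5K^2\eta_j.
\]
\end{itemize}
\begin{proof}
We first consider any $i\le j$ for which
\begin{equation}\label{tame}
E_i\le K^2\sigma_i.
\end{equation}
Since $\sigma_i=r_iw_i=o(w_i)$, \eqref{mass} gives $W_i=(1+o(1))w_i$. So cluster $i$
contains a breakpoint $t$. There $g(t)=y(t)=o(\sigma_i)$, and it follows that
$g(c_i)=o(\sigma_i)$. Within distance $Kr_i$ of $c_i$ we have
$|v-v_i^\pm|\le2Kr_i(W_i+w_i)=O(\sigma_i)$. Hence $g''=O(\sigma_i)$ on $I_i$. Also $g''$
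differs by $o(\sigma_i)$ in $L^1$ from $v_i^-$ on the left half of $I_i$, and from
$v_i^+$ on the right half.

On each half take the cubic that vanishes at both endpoints and has second derivative
$v_i^-$ or $v_i^+$ respectively. Its first derivative is within $o(\sigma_i)$ of $g'$.
Any cubic $Q$ with $Q(0)=Q(1)=0$ satisfies the familiar spline relations
\[
Q''(0)=-4Q'(0)-2Q'(1),\qquad Q''(1)=2Q'(0)+4Q'(1).
\]
Together with \eqref{mass}, these give
\begin{align}
v(2i-2)&=-4\alpha_{i-1}-2\sigma_iz_i+o(\sigma_i),\label{left}\\
v(2i)&=2\sigma_iz_i+4\alpha_i+o(\sigma_i),\label{right}\\
\sigma_i\bar m_i&=-2\alpha_{i-1}-8\sigma_iz_i-2\alpha_i+o(\sigma_i).\label{middle}
\end{align}
By \eqref{right} and Lemma~\ref{lem:passive}(c),
\begin{equation}\label{alpha}
|\alpha_i+p'\sigma_iz_i|\le C\sigma_i\qquad\text{for some }p'\in[0,\tfrac12].
\end{equation}

Next we show that \eqref{tame} holds for all $i\le j$. For $i=1$ it follows from
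Lemma~\ref{lem:passive}(a). Suppose that it holds for some $i<j$. As $|z_i|\le2$,
\eqref{alpha} and \eqref{right} give $F_i\le C\sigma_i^2$. By
Lemma~\ref{lem:passive}(b), $E_{i+1}\le CK\sigma_{i+1}\le K^2\sigma_{i+1}$. Only
\eqref{tame} is passed from one index to the next, so constants and errors do not
accumulate. Recalling that $F_0\le0$, we have also shown that
$F_{j-1}\le CK^2\sigma_j^2$.

(a) The case $i\le j$ was treated above. Let $i>j$ and $w_i\ge K^2\sigma_j$. Every
unsupported cluster comes after $i$, so \eqref{sum} and \eqref{scales} give
\[
E_i^2\le CK^2\sigma_j^2+C\sum_{l>i}w_l^2\le Cw_i^2/K^2.
\]
For large $K$, \eqref{mass} now shows that $W_i>0$.

(b) If $j>1$, compare \eqref{right} for $j-1$ with \eqref{left} for $j$. This gives
\[
\alpha_{j-1}=-\tfrac14\sigma_j(Kz_{j-1}+z_j)+o(\sigma_j).
\]
If $j=1$, then \eqref{ends} and \eqref{left} give
$\alpha_0=-p''\sigma_1z_1+o(\sigma_1)$ with $p''\in[0,\frac12]$. In either case,
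substitute this and \eqref{alpha} into \eqref{middle}.

(c) Since $g''=O(\sigma_j)$ on $I_j$ and $r_j\sigma_j=\eta_j$, Taylor's formula gives
\[
\psi(t_{j,k})=y(t_{j,k})-g(c_j-r_jm_k)=\eta_j\varphi_k(z_j)-g(c_j)+o(\eta_j).
\]
Subtract the same identity for $k'$, whose left side is zero. By (b) we have
$|z_j|\le K$, so $|\varphi_k(z_j)|\le2K^2$ for every $k$, and the inequality follows.
\end{proof}
\end{lemma}

So far the lines have entered only through Lemma~\ref{lem:lines}(a), and $C_0$ does not
depend on $A$ or $K$. We now fix
\[
A=C_0+17.
\]
Write $[k]=\{k-1,k\}$ for $k\ge1$, and put $[0]=\{0\}$ and $[-1]=\emptyset$.

\begin{definition}
Let $k_1,\dots,k_{j-1}\in\{2,4,\dots,B\}$ and $k_j\in\{0,1,\dots,B\}$. A state has
\emph{type} $(k_1,\dots,k_j)$ if it satisfies $(\mathrm S_j)$ and, for each $i\le j$,
the set of active indices in cluster $i$ is $[k_i]$.
\end{definition}

A state of type $(k_1,\dots,k_{j+1})$ also has type $(k_1,\dots,k_j)$.

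\begin{lemma}\label{lem:rigid}
Let $k_1,\dots,k_j$ be as above, and let $\theta$ be a state satisfying
$(\mathrm S_j)$. For each $i\le j$, suppose that the active indices of cluster $i$ lie
in $[k_i-1]\cup[k_i]$, and that $\psi(t_{i,k})\le0$ for $k\in[k_i]$. Then $\theta$ has
type $(k_1,\dots,k_j)$, and $z_i=\xi_{k_i}+o(1)$ whenever $k_i\ge1$. If $k_j<B$, then
\[
\psi(t_{j,k_j+1})>\eta_j.
\]
\begin{proof}
We treat $i=1,\dots,j$ in turn. On reaching $i$, we know that $z_l=o(1)$ for $l<i$,
because these $k_l$ are even and positive. Lemma~\ref{lem:balance} then applies at $i$.
It shows that cluster $i$ has an active index and that $|\bar m_i+bz_i|\le C_0+1$. By
the choice of $A$,
\begin{equation}\label{onesided}
\begin{aligned}
z_i&\le-2&&\text{if all active lines are increasing,}\\
z_i&\ge2&&\text{if all active lines are decreasing.}
\end{aligned}
\end{equation}
If $k_i=0$, the active set is $\{0\}$ and $z_i\le-2$.

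Let $k=k_i\ge1$. By Lemma~\ref{lem:balance}(c), the active lines agree at $z_i$ up to
$o(1)$, and neither $\varphi_{k-1}$ nor $\varphi_k$ exceeds them there by more than
$o(1)$. Every active line is consecutive to one of these two. So \eqref{onesided} and
Lemma~\ref{lem:lines}(b) show that both parities occur among the active indices. Thus
$k-1$ is active, together with $k-2$ or $k$. If $k-2$ were active, we would have
$z_i=\xi_{k-1}+o(1)$. By Lemma~\ref{lem:lines}(c), $\varphi_k$ would then exceed
$\varphi_{k-1}$ by at least $4-o(1)$, a contradiction. So the active set is $[k]$ and
$z_i=\xi_k+o(1)$. This last error comes from Lemma~\ref{lem:balance}(c) alone, so it is
uniform in $i$.

The final claim follows from Lemma~\ref{lem:balance}(c), using Lemma~\ref{lem:lines}(b)
if $k_j=0$ and Lemma~\ref{lem:lines}(c) otherwise.
\end{proof}
\end{lemma}

Any state of type $(k_1,\dots,k_j)$ meets the hypotheses of Lemma~\ref{lem:rigid}. It
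therefore also meets those of Lemma~\ref{lem:balance} at every index up to $j$.

\section{Proof of the Lower Bound}\label{sec:proof}

We first reach a state from $\theta_0=0$. During this phase the function $\psi$ may be
much larger away from the sites than at them, so we allow insertions in $U$.

\begin{lemma}\label{lem:start}
Some $(\epsilon,\delta)$-run ends in a state of type $(0)$.
\begin{proof}
Let $T_0=T\setminus\{t_{1,1},\dots,t_{1,B}\}$. As long as $\psi$ exceeds $\epsilon/\nu$
somewhere on the closed set $T_0\cup U$, insert a maximizer of $\psi$ over this set. All
iterates are admissible.

To check \eqref{legal}, let $s^*$ be a global maximizer of $\psi$. If $s^*\in U$, there
is nothing to prove. Otherwise $|s^*-t|<d$ for a site $t$. On $[t-d,t+d]$ we have
$\psi=\psi_t$ and $\psi_t''\ge-2$, and $\psi_t'(s^*)=0$. The endpoint nearer to $s^*$
lies in $U$ and has $\psi\ge\psi(s^*)-d^2$. So the steps are legal, and the process
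stops.

At that point $\psi\le\epsilon/\nu$ on $T_0$. Hence all clusters are supported,
$(\mathrm S_1)$ holds, and Lemma~\ref{lem:crude} applies. Suppose that $s\in U$ is a
breakpoint. By Lemma~\ref{lem:data}(b), $\psi_t(s)=0$ for some site $t$. By
\eqref{parabola},
\begin{equation}\label{stray}
\psi(t)\ge\tfrac14\min\{|s-t|,1\}^2\ge d^2/4.
\end{equation}
So $t\notin T_0$, and $t$ lies in cluster $1$. Since $\psi(t)\le|g(t)|=o(1)$, we also
get $s=1+o(1)$.

Thus every breakpoint is a site or lies within $o(1)$ of $1$. By Lemma~\ref{lem:crude}
all anchors are breakpoints, and \eqref{sum} gives $E_1\le CK\sigma_1$. For every $t$ in
cluster $1$ we then have
\[
\psi(t)\le-g(t)\le-g(t_{1,0})+2Kr_1\sup_{I_1}|g'|\le CK^2\eta_1<d^2/4.
\]
This contradicts \eqref{stray}. So there is no breakpoint in $U$, and by
Lemma~\ref{lem:crude} we are at a state. By Lemma~\ref{lem:balance}(a), cluster $1$
contains a breakpoint, which can only be $t_{1,0}$.
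\end{proof}
\end{lemma}

Call a state \emph{$j$-clean} if $\psi\le\epsilon/\nu$ on all clusters after the $j$th.

\begin{lemma}\label{lem:moves}
Let $\theta$ have type $(k_1,\dots,k_j)$.
\begin{itemize}
\item[(a)] Finitely many legal steps lead to a $j$-clean state of the same type.
\item[(b)] If $\theta$ is $j$-clean and $k_j<B$, then inserting $t_{j,k_j+1}$ is legal
and produces a state of type $(k_1,\dots,k_{j-1},k_j+1)$.
\item[(c)] If in addition $k_j$ is odd and $j<J$, the new state has type
$(k_1,\dots,k_{j-1},k_j+1,0)$.
\end{itemize}
\begin{proof}
By Lemma~\ref{lem:balance}(a), $D(\theta)$ meets every cluster with
$w_i\ge K^2\sigma_j$, and it contains the anchors. After the insertion of any site $t$,
\eqref{kkt} gives $\psi\le0$ on $D(\theta)\cup\{t\}$. So the new function satisfies
$(\mathrm S_j)$, and it is a state by Lemma~\ref{lem:crude}. Lemma~\ref{lem:rigid}
identifies its type. The type is unchanged if $t$ lies in a cluster after the $j$th, and
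its last entry increases by one if $t=t_{j,k_j+1}$.

As for legality, Lemmas \ref{lem:data} and \ref{lem:crude} and \eqref{parabola} show
that $\theta$ satisfies
\[
\sup\psi\le\max_T\psi+o(d^2).
\]
On the anchors and on clusters $1,\dots,j$ we have $\psi\le5K^2\eta_1\le d^2/2$, by
Lemma~\ref{lem:balance}(c). If $\theta$ is not $j$-clean, a maximizer of $\psi$ over the
later clusters therefore satisfies \eqref{legal}. Insert it and repeat; by
Lemma~\ref{lem:SS} this stops, which proves (a). If $\theta$ is $j$-clean, then
$\sup\psi\le d^2$, while $\psi(t_{j,k_j+1})>\eta_j\ge\epsilon/\nu$ by
Lemma~\ref{lem:rigid}. This proves (b).

For (c), consider $\theta$ before the insertion. All its clusters are supported, so
$(\mathrm S_{j+1})$ holds. Also $z_j=1+o(1)$, so Lemma~\ref{lem:balance} applies at
$j+1$. Since $\bar m_{j+1}\le K/4$, part (b) of that lemma gives
\[
z_{j+1}\ge\tfrac18\bigl(K/4-C_0-1\bigr)\ge K/40.
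\]
If an index $k'\ge1$ were active in cluster $j+1$, Lemmas \ref{lem:balance}(c) and
\ref{lem:lines}(d) would give $\psi(t_{j+1,0})>\eta_{j+1}$, and $\theta$ would not be
$j$-clean. By Lemma~\ref{lem:balance}(a), $D(\theta)$ meets every cluster with
$w_i\ge K^2\sigma_{j+1}$. In particular, the active set of cluster $j+1$ is $\{0\}$.
After the insertion, \eqref{kkt} shows that $(\mathrm S_{j+1})$ still holds and that
Lemma~\ref{lem:rigid} applies to $(k_1,\dots,k_j+1,0)$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:count}
From any state of type $(k_1,\dots,k_{j-1},0)$ there is a sequence of at least
$(B/2)^{J-j+1}$ legal steps that ends in a state of type $(k_1,\dots,k_{j-1},B)$.
\begin{proof}
We use downward induction on $j$. Alternating parts (a) and (b) of
Lemma~\ref{lem:moves} raises the last entry from $0$ to $B$ in at least $B$ steps. This
settles $j=J$. Let $j<J$. Each time the $j$th entry rises to an even value $k$,
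Lemma~\ref{lem:moves}(c) shows that the state has type $(k_1,\dots,k_{j-1},k,0)$. Before
continuing, we perform the sequence provided by the induction hypothesis. It has at
least $(B/2)^{J-j}$ steps, and its final state still has type $(k_1,\dots,k_{j-1},k)$.
This happens $B/2$ times.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $A$ is an absolute constant, we may take $K$ so large that $B/2\ge K^{2-\kappa}$.
Then $K$ and $\Lambda=K^3$ depend only on $\kappa$. By Lemmas \ref{lem:start} and
\ref{lem:count} and by \eqref{J}, there is a run whose number of steps $N$ satisfies
\[
N\ge(B/2)^J\ge\bigl(\lambda^{-130}\delta/\epsilon^2\bigr)^{1-\kappa/2}
\ge(\delta/\epsilon^2)^{1-\kappa}.
\]
The last inequality holds for small $\epsilon$ because
$\delta/\epsilon^2\ge1/\epsilon=e^\lambda$. By Lemma~\ref{lem:SS},
$L(\hat\theta)-L(\theta_k)\ge(N-k)\epsilon^2/(2\gamma)$. This gives the second assertion
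with $c=1/(4\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Choose $\kappa'\in(0,1)$ with $(1+\kappa')/(1-\kappa')<1+\kappa$. Apply
Theorem~\ref{thm:lower} with $\kappa'$, with $\delta=\Lambda\epsilon$, and with
$\epsilon$ determined by $k=\frac12(\Lambda/\epsilon)^{1-\kappa'}$. Every legal step has
$\sup h_\theta\le h_\theta(\tau)+\Lambda\epsilon\le(1+\Lambda)h_\theta(\tau)$, so we may
take $c_\kappa=1/(1+\Lambda)$. The suboptimality of $\theta_k$ is at least
$c\Lambda^2(2k)^{-(1+\kappa')/(1-\kappa')}$, which exceeds $k^{-1-\kappa}$ for large
$k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The proof in \cite{SS} credits each step with a gain of order $\epsilon^2$. When
$\delta\le1$ and $\delta/\epsilon\to\infty$, this accounting is accurate in the worst
case up to a factor $\epsilon^{o(1)}$, once the suboptimality has fallen to order
$\delta$. Three features of the problem make the example possible.
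\begin{itemize}
\item The algorithm forgets discarded breakpoints, so a cluster can be reset and climbed
again. Theorem~\ref{thm:upper}(b) shows that this is essential.
\item Two nearby breakpoints fix the slope of $H_\theta$ between them almost exactly.
Each cluster therefore passes the same two signals to the next, and errors do not build
up.
\item Moving a mass $w$ over a distance $r$ involves derivatives of order $wr^2$ and
gains of order $w^2r^2$. Clusters with very different gains can thus have derivatives of
the same size.
\end{itemize}
Our construction uses the tolerance to postpone the higher lines of each cluster. It
does not determine the worst case for an exact global search, or for a search accurate
to within a modest factor such as $2$.

\appendix
\section{Proof of the Upper Bounds}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) We follow the standard recursion; see \cite{Jaggi}. Let
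$\Delta_k=L(\hat\theta)-L(\theta_k)$. By Lemma~\ref{lem:SS}, the derivative used at step
$k$ is at least $\Delta_k/\beta-\delta$. While $\Delta_k>2\beta(\epsilon+\delta)$, we
therefore have
\[
\Delta_{k+1}\le\Delta_k-\frac{\Delta_k^2}{8\gamma\beta^2},\qquad\text{so that}\qquad
\frac1{\Delta_{k+1}}\ge\frac1{\Delta_k}+\frac1{8\gamma\beta^2}.
\]
There are at most $1+4\gamma\beta/(\epsilon+\delta)$ such steps. Every later step gains
at least $\epsilon^2/(2\gamma)$, so there are at most
$4\gamma\beta(\epsilon+\delta)/\epsilon^2$ of those.

(b) Let $a=\sqrt{(\epsilon+\delta)/2}\le1$. All inserted points lie in $[0,X)$, which we
cover by $\lceil X/a\rceil$ consecutive intervals of length $a$. Let $M_i$ be the
$M$-measure of the $i$th interval after it is extended by $a$ on both sides. Then
$\sum M_i\le3$.

Suppose that $\tau$ is inserted at the iterate $\theta$, that $\tau'$ was inserted
earlier, and that both lie in the $i$th interval. Since nothing is discarded,
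\eqref{kkt} gives $h_\theta(\tau')\le0$, while $h_\theta(\tau)>\epsilon$. Extend
$h_\theta$ as a constant to the left of $0$. Its right derivative in $x$ is
$\hat P([0,x])-P_\theta([0,x])$. By Lemma~\ref{lem:SS}, this decreases by at most
$\gamma M_i$ between any two points of the extended interval.

Let $u=|\tau-\tau'|$. Somewhere between the two points, $h_\theta$ rises towards $\tau$
at a rate of at least $\epsilon/u$. Beyond $\tau$ its rate of change in the same
direction stays at least $\epsilon/u-\gamma M_i$ over a distance $a$. As
$\sup h_\theta\le h_\theta(\tau)+\delta$, we get
\[
a(\epsilon/u-\gamma M_i)\le\delta.
\]
Hence the $i$th interval contains at most $1+(\delta+\gamma aM_i)/\epsilon$ inserted
points. The number of steps is therefore at most
$\lceil X/a\rceil(\epsilon+\delta)/\epsilon+3\gamma a/\epsilon$, which has the required
form.
\end{proof}

\end{document}
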